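\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rnp}{\mathbb{R}^{n\times p}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\tp}{^\top}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Sixth order is necessary and sufficient for dissolving singular, indefinite and symplectic orthogonality constraints globally}
\author{Claude}
\date{Autonomous unpublished manuscript}

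\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the minimization of a function with globally Lipschitz gradient subject to $X\tp MX=J$. For $M\succ0$ and $J=I_p$, Jiang, Xiao and Liu gave a globally exact penalty function of order six, with a threshold that blows up as $M$ becomes singular. We show that penalties of their form cannot pass this point. If $M\succeq 0$ is singular and $J=I_p$, then every polynomial constraint dissolving operator, combined with any function of $X\tp MX$ as penalty term, is unbounded below for one of two fixed objectives. We then construct a different sixth-order penalty that is globally exact for every symmetric or skew-symmetric $M$ and every orthogonal $J$ of the same type, provided the constraint is feasible. It has the same infimum and the same local and global minimizers as the constrained problem, and the same second-order stationary points if the objective is twice differentiable. Its parameters depend on $M$ only through the norm of one feasible point. Finally, among polynomial penalties that evaluate the objective once, order six cannot be lowered, even with auxiliary variables.
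\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\tag{OGO}\label{ogo}
\min_{X\in\Rnp}\ f(X)\qquad \text{s.\,t.}\quad X\tp MX=J,
\end{equation}
whose feasible region we denote by $\St$. The matrix $M$ may be an expectation or an estimate of one. The following assumptions are in force throughout.

\begin{assumption}[Blanket assumptions]\label{as}
\begin{enumerate}[(1)]
\item $\nabla f$ is $L_g$-Lipschitz continuous on $\Rnp$, and $\norm{\nabla f(0)}\le L_0$.
\item For some $s\in\{1,-1\}$, we have $M\tp=sM$, $J\tp=sJ$ and $J\tp J=I_p$.
\item There is a point $X_*\in\St$ with spectral norm $\norm{X_*}_2\le R$.
\end{enumerate}
\end{assumption}

Neither definiteness nor invertibility of $M$ is assumed, so $\St$ may be unbounded. Any invertible $J$ with $J\tp=sJ$ can be made orthogonal by a substitution $X\mapsto XT$. Our penalty uses the number $R$, but not the point $X_*$.

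\begin{example}\label{ex}
For $J=I_p$, the set $\St$ is the generalized Stiefel manifold of canonical correlation analysis. It is nonempty exactly when the $p$-th largest eigenvalue $\lambda_p(M)$ is positive. Scaling the $p$ leading eigenvectors then shows that we may take
\[R=\lambda_p(M)^{-1/2}.\]
A covariance matrix formed from fewer than $n$ samples is singular, and its feasible region is unbounded when nonempty. Diagonal sign matrices $J$ give the indefinite Stiefel manifolds and the $J$-orthogonal groups \cite{Hig}. The case $s=-1$ contains the symplectic Stiefel manifold \cite{GSAS}.
\end{example}

\subsection{Related works}

Constraint dissolving \cite{XL,XLT} composes $f$ with a map that cancels the constraint violation to first order, and then adds a penalty term. For \ref{ogo}, the natural map is one Newton--Schulz step,
\begin{equation}\label{eq:A}
\A(X):=X\left(\tfrac32I_p-\tfrac12J\tp X\tp MX\right).
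\end{equation}
For $M\succ0$ and $J=I_p$, Jiang, Xiao and Liu \cite{JXL} introduced
\begin{equation}\tag{CDFCP}\label{cdfcp}
f(\A(X))+\tfrac{\beta}{6}\tr\left((X\tp MX)^3-3X\tp MX\right).
\end{equation}
Their Theorems 3.12 and 3.14 state that its infeasible stationary points are strict saddles and that its second-order stationary points are those of \ref{ogo}, once
\[\beta\ge 12\kappa(M)\,\frac{3(p+1)L_g+\sigma_{\min}^{1/2}(M)L_0}{\sigma_{\min}(M)},\]
where $\kappa(M)$ is the condition number. Statements on the whole space are valuable when $M$ is only sampled. In that case it is hard to keep the iterates near $\St$, as the analysis of the landing method \cite{VAGA} requires.

Jiang, Liu and Xiao \cite{JLX} later treated singular $M\succeq0$ with the penalty term $\frac\beta4\norm{X\tp MX-I_p}^2$. Their equivalence is local: both the neighborhood and the threshold depend on a chosen feasible point. Zhang, Liu, Xiao and Tang \cite{ZLXT} study penalties for a wider family of orthogonality constraints, including the symplectic one. We know of no earlier polynomial penalty that is proved globally exact for these unbounded feasible regions. For the general effect of a substitution of variables on stationary points, see \cite{LKB}.

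Several ideas used below have precedents. Penalty weights that depend on the point appear in \cite{DG}, and powers of the norm appear in global error bounds for polynomial systems \cite{LL}. The test direction of Proposition \ref{pr:near} is the one in \cite[Lemma 3.2 and Theorem 3.9]{JXL}. Building negative curvature from a solution is standard in low-rank optimization \cite{GJZ}.

\subsection{Motivation}

If $MK=0$, then $X\tp MX$ is constant along the line $X+tK$, while $\nabla f$ may grow linearly along it. A penalty term that sees only the constraint value cannot respond to this growth. We therefore spend two of the six degrees on the Euclidean norm of $X$, and consider the constraint dissolving function with a weighted penalty
\begin{equation}\tag{CDFWP}\label{cdfwp}
h(X):=f(\A(X))+\beta P(X),\qquad P(X):=(\rho+\norm{X}^2)\,\norm{X\tp MX-J}^2 .
\end{equation}
Its parameters are required to satisfy
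\begin{equation}\label{eq:par}
\rho\ge100\,pR^2,\qquad \beta\ge200\left(L_g+L_0/\sqrt\rho\right),\qquad\beta>0 .
\end{equation}
Like \ref{cdfcp}, the function $h$ is as smooth as $f$. Its gradient costs one gradient of $f$, one product $MX$, and $O(np^2)$ further operations.

\subsection{Contributions}

Under Assumption \ref{as} and \eqref{eq:par}, we prove that \ref{cdfwp} is globally equivalent to \ref{ogo} (Theorem \ref{th:main}). The result is quantitative. Any point where $\nabla h$ is small is either approximately stationary for \ref{ogo}, or has a direction of curvature at most $-2\beta/5$. For $J=I_p$, the parameters involve $\lambda_p(M)$ and no other information about $M$. In particular, for Gaussian data a penalty built from $16p$ samples is globally exact for the sampled problem with probability at least $1-\exp(-p/2)$, whatever $n$ is (Corollary \ref{co:sample}).

Three lower bounds show how little room remains.
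\begin{enumerate}[(1)]
\item For singular $M\succeq0$ and $J=I_p$, no penalty term depending only on $X\tp MX$ is globally exact with any polynomial operator that fixes $\St$ (Theorem \ref{th:weight}). Hence the penalties of \cite{JXL,JLX} cannot be repaired by increasing $\beta$ or the order.
\item For every pair $(M,J)$ as in Assumption \ref{as}, a globally exact polynomial penalty of the form $f(\B(z))+Q(z)$ has order at least six, in any number of variables (Theorem \ref{th:degree}).
\item The requirements $\rho\gtrsim pR^2$ and $\beta\gtrsim L_g$ are necessary for \ref{cdfwp} in the worst case, whereas \ref{cdfcp} needs $\beta\gtrsim L_g/\sigma_{\min}(M)$ (Proposition \ref{pr:par}).
\end{enumerate}
These results concern the landscape. The smoothness of $h$ still depends on $\norm M_2$ and $\norm X$, and we claim no new iteration complexity.

\subsection{Organization}

Section \ref{sec:pre} fixes notation and optimality conditions. Section \ref{sec:eq} proves the equivalence, and Section \ref{sec:lb} proves the lower bounds. Section \ref{sec:con} concludes.

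\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\inner{\cdot,\cdot}$ and $\norm\cdot$ for the Frobenius inner product and norm, and $\norm\cdot_2$ for the spectral norm. At a given point $X$, we abbreviate
\[
\begin{gathered}
E:=X\tp MX-J,\qquad F:=J\tp E,\qquad r:=\norm F=\norm E,\qquad \phi:=\norm F_2,\\
N:=\rho+\norm X^2,\qquad G:=\nabla f(\A(X)).
\end{gathered}
\]
Thus $X\tp MX=J(I_p+F)$, $\A(X)=X(I_p-F/2)$, $P(X)=Nr^2$, and $\phi\le r\le\sqrt p\,\phi$. We set $\ell:=L_g+L_0/\sqrt\rho$, so that \eqref{eq:par} gives $\ell\le\beta/200$. Since $N\ge\rho$, for every $c\ge1$ we have
\begin{equation}\label{eq:grow}
\norm{\nabla f(Y)}\le c\,\ell\sqrt N\qquad\text{whenever }\norm Y\le c\sqrt N .
\end{equation}

Because $J^2=sI_p$, the map $B\mapsto J\tp BJ$ is an orthogonal involution of $\R^{p\times p}$. Hence
\[B_+:=\tfrac12(B+J\tp BJ)\]
is the orthogonal projection of $B$ onto the matrices that commute with $J$, and
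\begin{equation}\label{eq:plus}
\tr(J\tp B\tp JB)=\inner{J\tp BJ,B}=2\norm{B_+}^2-\norm B^2 .
\end{equation}

\subsection{Optimality conditions}

At $X\in\St$, the derivative of $X\tp MX$ along $XJ\tp B$ equals $2B$ for every $B$ with $B\tp=sB$. So $\St$ is a closed embedded submanifold, and its normal space at $X$ is $\{MX\Lambda:\Lambda\tp=s\Lambda\}$. For any $X\in\Rnp$, we measure stationarity by the residual with the best multiplier,
\[\res(X):=\min_{\Lambda\tp=s\Lambda}\norm{\nabla f(X)-MX\Lambda}.\]
The residual in \cite{JXL} uses one particular multiplier instead.

\begin{definition}[\cite{Bou}]
A point $X\in\St$ is first-order stationary for \ref{ogo} if $\res(X)=0$, or equivalently if $(f\circ c)'(0)=0$ for every smooth curve $c$ in $\St$ with $c(0)=X$. For twice differentiable $f$, it is second-order stationary if also $(f\circ c)''(0)\ge0$ for all such curves. For \ref{cdfwp}, the corresponding conditions are $\nabla h(X)=0$ and, in addition, $\nabla^2h(X)\succeq0$.
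\end{definition}

\section{Equivalence}\label{sec:eq}

After recording basic properties of $h$, we treat the regions $\phi\le1/2$ and $\phi>1/2$ separately. Both may be unbounded, so every estimate has to be uniform in $\norm X$.

\subsection{Basic properties of \ref{cdfwp}}

\begin{lemma}\label{le:alg}
For every $X$, we have $F\tp J=JF$ and $F_+=\frac12(F+F\tp)$.
\end{lemma}
\begin{proof}
Since $E\tp=sE$, we have $F\tp=sEJ$. Using $J^2=(J\tp)^2=sI_p$, we get $F\tp J=E=JF$ and $J\tp FJ=sEJ=F\tp$.
\end{proof}

The next lemma expands $h$ along a line. It does not require second derivatives of $f$.

\begin{lemma}\label{le:exp}
For $X,D\in\Rnp$, put $E_1:=X\tp MD+D\tp MX$, $E_2:=D\tp MD$, and
\begin{align*}
\A_1&:=D(I_p-F/2)-\tfrac12XJ\tp E_1, &
P_1&:=2r^2\inner{X,D}+4N\inner{E,X\tp MD},\\
\A_2&:=-\tfrac12DJ\tp E_1-\tfrac12XJ\tp E_2, &
P_2&:=r^2\norm D^2+4\inner{X,D}\inner{E,E_1}+N\left(\norm{E_1}^2+2\inner{E,E_2}\right).
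\end{align*}
Then $\inner{\nabla h(X),D}=\inner{G,\A_1}+\beta P_1$, and as $t\to0$,
\begin{equation}\label{eq:exp}
h(X+tD)\le h(X)+t\inner{\nabla h(X),D}+t^2\left(\inner{G,\A_2}+\tfrac{L_g}2\norm{\A_1}^2+\beta P_2\right)+O(|t|^3).
\end{equation}
Moreover, with $a:=1+\phi/2$,
\begin{equation}\label{eq:GA}
\norm G\le a\ell\sqrt N,\qquad \norm{\A_1}\le a\norm D+\sqrt N\,\norm{X\tp MD}.
\end{equation}
\end{lemma}
\begin{proof}
At $X+tD$, the constraint violation is $E+tE_1+t^2E_2$. Since $D\tp MX=s(X\tp MD)\tp$, we have $\inner{E,E_1}=2\inner{E,X\tp MD}$ and $\norm{E_1}\le2\norm{X\tp MD}$. Multiplying out shows that $\A_i$ and $P_i$ are the coefficients of $t^i$ in $\A(X+tD)$ and $P(X+tD)$. The descent lemma for $f$ then gives \eqref{eq:exp}. The bound on $G$ follows from \eqref{eq:grow} and $\norm{\A(X)}\le a\sqrt N$. The bound on $\A_1$ is the triangle inequality.
\end{proof}

\subsection{Points with small constraint violation}

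For $\phi<1$, define the generalized polar factor (cf.\ \cite{Hig})
\[\pi(X):=X(I_p+F)^{-1/2}\]
by the binomial series. By Lemma \ref{le:alg}, the matrix $H:=(I_p+F)^{-1/2}$ satisfies $H\tp J=JH$. Therefore $\pi(X)\tp M\pi(X)=JH(I_p+F)H=J$. So $\pi$ is a smooth map into $\St$ that fixes $\St$.

\begin{proposition}\label{pr:near}
Suppose Assumption \ref{as} and \eqref{eq:par} hold, and $\phi\le1/2$ at $X$. Then
\begin{equation}\label{eq:near}
h(X)\ge f(\pi(X))+\tfrac\beta2P(X),\qquad \norm{\nabla h(X)}\ge\tfrac\beta2\sqrt N\,r .
\end{equation}
If also $\norm{\nabla h(X)}\le\beta\sqrt N/200$, then $\res(X)\le2\norm{\nabla h(X)}$.
\end{proposition}
\begin{proof}
The first two terms of the series for $\pi(X)$ sum to $\A(X)$, and the remaining coefficients have modulus at most $3/8$. Hence
\[\norm{\pi(X)-\A(X)}\le\frac{3\phi^2}{8(1-\phi)}\norm X\le\tfrac34\sqrt N\,r^2 .\]
Both points have norm at most $\sqrt{2N}$. By \eqref{eq:grow}, $|f(\pi(X))-f(\A(X))|\le2\ell P(X)$, which proves the first inequality.

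Next, apply Lemma \ref{le:exp} with $D=XF$. By Lemma \ref{le:alg}, $X\tp MD=D\tp MX=J(F+F^2)$. It follows that $\A_1=-\frac32XF^2$, so $|\inner{G,\A_1}|\le2\ell Nr^2$. Also,
\[P_1=2r^2\inner{X,XF}+4N\inner{F,F+F^2}\ge(4-6\phi)Nr^2\ge Nr^2 .\]
Thus $\inner{\nabla h(X),D}\ge(\beta-2\ell)Nr^2$. Since $\norm D\le\sqrt N r$, the second inequality follows.

Finally, every linear function of $E_1$ has the form $D\mapsto\inner{MX\Lambda,D}$ with $\Lambda\tp=s\Lambda$. So for some such $\Lambda$,
\[\nabla h(X)=G(I_p-F/2)\tp+2\beta r^2X-MX\Lambda .\]
Under the additional hypothesis, \eqref{eq:near} gives $r\le1/100$. Therefore
\begin{align*}
\res(X)&\le\norm{\nabla h(X)}+\norm{\nabla f(X)-G}+\tfrac12\norm Gr+2\beta r^2\sqrt N\\
&\le\norm{\nabla h(X)}+\left(\tfrac12\ell+\tfrac58\ell+\tfrac1{50}\beta\right)\sqrt N\,r\le2\norm{\nabla h(X)}.\qedhere
\end{align*}
\end{proof}

\subsection{Points with large constraint violation}

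The following proposition is the main step. We want to move toward $X_*$ without disturbing the part of the constraint that $X$ already satisfies. The difficulty is that $X\tp MX_*$ can be arbitrarily large. Removing it by a projection may also reverse the sign of the form, when $J$ is not definite. A dimension count among the matrices commuting with $J$ resolves both problems.

\begin{proposition}\label{pr:far}
Suppose Assumption \ref{as} and \eqref{eq:par} hold. Let $X$ satisfy $\phi>1/2$ and $\norm{\nabla h(X)}\le\beta\sqrt N/200$. Then there is $D\ne0$ such that, as $t\to0$,
\begin{equation}\label{eq:curv}
h(X+tD)\le h(X)+t\inner{\nabla h(X),D}-\tfrac\beta5t^2\norm D^2+O(|t|^3).
\end{equation}
\end{proposition}
\begin{proof}
Put $\mu:=r^2/(2N)$. We divide the formula for $\inner{\nabla h(X),U}$ in Lemma \ref{le:exp} by $4\beta N$ and use \eqref{eq:GA}. For every $U\in\Rnp$, this gives
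\begin{equation}\label{eq:star}
\left|\mu\inner{X,U}+\inner{E,X\tp MU}\right|\le\frac1{800}\left((1+a^2)\frac{\norm U}{\sqrt N}+a\norm{X\tp MU}\right).
\end{equation}

\emph{Step 1: $F$ is bounded and nearly symmetric.}
Let
\[T:=\mu X\tp X\succeq0,\qquad \Delta:=T+F+F\tp F .\]
For $U=XS$ with $S\in\R^{p\times p}$, the left side of \eqref{eq:star} is $|\inner{\Delta,S}|$. Moreover, $\norm U\le\sqrt N\norm S$ and $\norm{X\tp MU}\le(1+\phi)\norm S$. Hence
\[\norm\Delta\le\tfrac1{800}\left(3+\tfrac52\phi+\tfrac34\phi^2\right).\]
A leading unit right singular vector $v$ of $F$ gives $\phi^2-\phi\le v\tp\Delta v\le\norm\Delta$. If $\phi>1.1$, the left side exceeds $\phi^2/11$ and the right side is below $\phi^2/100$, which is impossible. Since $F-F\tp=\Delta-\Delta\tp$, we conclude that
\begin{equation}\label{eq:s1}
\phi\le1.1,\qquad a\le1.55,\qquad\norm\Delta\le0.01,\qquad\norm{F-F_+}=\norm{F\tp-F_+}\le0.01 .
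\end{equation}
For every unit vector $v$,
\[v\tp F_+v\le0.01,\qquad v\tp Tv\le0.01+\norm{Fv}-\norm{Fv}^2\le0.26 .\]
As $\norm{F_+}_2\ge\phi-0.01>0.49$, the smallest eigenvalue of $F_+$ is $-\nu$ with $\nu>0.49$. Using also $r^2\le1.21p$ and $N\ge100pR^2$, we have
\begin{equation}\label{eq:mu}
\sqrt\mu\,\norm X_2\le0.51,\qquad\sqrt\mu\,R\le0.08,\qquad R\le0.1\sqrt N .
\end{equation}

\emph{Step 2: choice of the direction.}
Let $\Pi$ be the orthogonal projector onto the eigenspace of $F_+$ for $-\nu$. It commutes with $J$, because $F_+$ does. Define
\[Z:=-J\tp X\tp MX_*,\qquad\mathcal C:=\{Y\in\R^{p\times p}: YJ=JY,\ Y\Pi=Y\}.\]
The linear map $Y\mapsto(I_p-\Pi)Z_+Y$ sends $\mathcal C$ into itself. Its range misses $\Pi\in\mathcal C$, so its kernel contains some $Y\ne0$. Put $W:=ZY$, scale so that $\norm Y^2+\norm W^2=1$, and set
\[D:=X_*Y+XW .\]
Since $Y$ and $\Pi$ commute with $J$, we have $W_+=Z_+Y=\Pi W_+=(\Pi W)_+$. Therefore
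\begin{equation}\label{eq:Wplus}
\norm{W_+}\le\norm{\Pi W}\le\norm{F_+W}/\nu .
\end{equation}
From $X\tp MX_*Y=-JW$, $X\tp MX=J+E$ and $X_*\tp MX_*=J$, we obtain
\begin{equation}\label{eq:ids}
X\tp MD=EW,\qquad D\tp MD=S_0+W\tp EW,\qquad S_0:=Y\tp JY-W\tp JW .
\end{equation}

\emph{Step 3: $FW$ and $D$ are small.}
Apply \eqref{eq:star} to $U=X_*YS$ with $\norm S=1$. Then $\norm U\le R$ and $X\tp MU=-JWS$. Moreover,
\[\inner{E,X\tp MU}=-\inner{W\tp F,S},\qquad|\inner{X,U}|\le R\norm X_2 .\]
Maximizing over $S$ and using \eqref{eq:s1} and \eqref{eq:mu} gives
\[\norm{F\tp W}\le0.51\cdot0.08+\tfrac1{800}(0.35+1.55)\le0.05 .\]
By \eqref{eq:s1}, it follows that $\norm{F_+W}\le0.06$ and $\norm{EW}=\norm{FW}\le0.07$. Furthermore,
\[\mu\norm{XW}^2=\inner{W,TW}\le\inner{W,\Delta W}-\inner{F\tp W,W}\le0.06 .\]
So $\sqrt\mu\,\norm D\le0.08+\sqrt{0.06}\le1/3$. Let $E_i,\A_i,P_i$ now refer to this $D$. Since $r>1/2$ and $\norm{S_0}\le1$, we have
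\begin{equation}\label{eq:D}
r^2\norm D^2\le\tfrac29N,\qquad\norm D^2\le N,\qquad\norm{E_1}\le0.14,\qquad\norm{E_2}\le1.07 .
\end{equation}

\emph{Step 4: the curvature along $D$.}
Both $Y$ and $W$ are unchanged by right multiplication by $\Pi$. Hence $J\tp S_0=\Pi J\tp S_0$. By \eqref{eq:plus}, $Y_+=Y$ and \eqref{eq:Wplus},
\[\inner{F_+,J\tp S_0}=-\nu\tr(J\tp S_0)=-\nu\left(1-2\norm{W_+}^2\right)\le-\nu+\frac{2\cdot0.06^2}{\nu}\le-0.47 .\]
Together with \eqref{eq:s1} and \eqref{eq:ids}, this yields
\[\inner{E,E_2}=\inner{F,J\tp S_0}+\inner{WE,EW}\le-0.47+0.01+1.1\cdot0.07\le-0.38 .\]
In particular, $D\neq0$. We insert this and \eqref{eq:D} into the definition of $P_2$, and use $|\inner{X,D}\inner{E,E_1}|\le\sqrt N\,r\norm D\norm{E_1}$. The result is
\[P_2\le\left(\tfrac29+4\cdot0.14\sqrt{\tfrac29}+0.14^2-0.76\right)N\le-\tfrac14N .\]
Finally, $\norm G\le1.55\,\ell\sqrt N$, $\norm{\A_1}\le1.62\sqrt N$ and $\norm{\A_2}\le0.61\sqrt N$. So the coefficient of $t^2$ in \eqref{eq:exp} is at most
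\[3\ell N-\tfrac14\beta N\le-\tfrac15\beta N\le-\tfrac15\beta\norm D^2.\qedhere\]
\end{proof}

\subsection{Relationships on stationary points and minimizers}

We now combine the two regions.

\begin{theorem}\label{th:main}
Suppose Assumption \ref{as} and \eqref{eq:par} hold.
\begin{enumerate}[(1)]
\item Let $X\in\Rnp$ satisfy $\norm{\nabla h(X)}\le\beta\sqrt N/200$. Then either \eqref{eq:curv} holds for some $D\ne0$, or
\[\res(X)\le2\norm{\nabla h(X)}\qquad\text{and}\qquad\norm{X\tp MX-J}\le\frac{2\norm{\nabla h(X)}}{\beta\sqrt N}.\]
\item The feasible first-order stationary points of \ref{cdfwp} are exactly those of \ref{ogo}. At every infeasible one, \eqref{eq:curv} holds for some $D\ne0$.
\item \ref{cdfwp} and \ref{ogo} have the same local minimizers. If $f$ is twice differentiable, they have the same second-order stationary points.
\item We have $\inf_{\Rnp}h=\inf_\St f$, and the two problems have the same global minimizers.
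\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) combines Propositions \ref{pr:near} and \ref{pr:far}. It shows that \eqref{eq:curv} holds at every infeasible stationary point of $h$. Such a point is not a local minimizer. If $f$ is twice differentiable, the Hessian of $h$ there has an eigenvalue at most $-2\beta/5$.

For (2) and (3), it remains to consider $X\in\St$. Call $X$ good if it has a fixed one of the three properties: first-order stationarity, second-order stationarity, or local minimality. Since $h=f$ on $\St$, a point that is good for $h$ is good for \ref{ogo}. Conversely, suppose $X$ is good for \ref{ogo}. Then it is good for $f\circ\pi$, because $\pi$ maps a neighborhood of $X$ smoothly into $\St$ and fixes $X$. By \eqref{eq:near}, the function $h-f\circ\pi$ has a local minimum at $X$. So $X$ is good for the sum $h$.

For (4), it suffices to show that every infeasible $X$ has $h(X)>f(X')$ for some $X'\in\St$. If $\phi\le1/2$, take $X'=\pi(X)$. On the closed set $\mathcal K:=\{\phi\ge1/2\}$, we have $a\le\frac52r$. There \eqref{eq:grow} gives
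\[|f(\A(X))-f(0)|\le a^2\ell N\le7\ell P(X),\qquad\text{so}\qquad h(X)\ge f(0)+\tfrac15\beta N .\]
Thus $h$ attains its minimum over $\mathcal K$ at some $\bar X$. By (3), $\bar X$ is not a local minimizer of $h$, so $\phi=1/2$ at $\bar X$. Hence $h(X)\ge h(\bar X)>f(\pi(\bar X))$ for all $X\in\mathcal K$.
\end{proof}

\subsection{Sampled constraint matrices}

Condition \eqref{eq:par} involves only one feasible point. It therefore survives sampling as soon as one $p\times p$ matrix concentrates.

\begin{corollary}\label{co:sample}
Let $f$ satisfy Assumption \ref{as}(1). Let $J=I_p$, $M\succeq0$ and $\lambda_p(M)>0$. Let $\hat M:=\frac1k\sum_{i=1}^k\theta_i\theta_i\tp$, where the $\theta_i\sim\mathcal N(0,M)$ are independent and $k\ge16p$. Choose $\rho\ge400p/\lambda_p(M)$, and $\beta$ as in \eqref{eq:par}. Then, with probability at least $1-\exp(-k/32)$, all conclusions of Theorem \ref{th:main} hold with $\hat M$ in place of $M$ in both problems.
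\end{corollary}
\begin{proof}
Take $X_*$ as in Example \ref{ex}. The vectors $X_*\tp\theta_i$ are standard Gaussian. The smallest singular value of a $k\times p$ standard Gaussian matrix is at least $\sqrt k-\sqrt p-t$ with probability at least $1-\exp(-t^2/2)$ \cite[Theorem II.13]{DS}. For $t=\sqrt k/4$, this gives $X_*\tp\hat MX_*\succeq\frac14I_p$. Then $X_*(X_*\tp\hat MX_*)^{-1/2}$ is feasible for $\hat M$, and its spectral norm is at most $2\lambda_p(M)^{-1/2}$.
\end{proof}

When $k<n$, the matrix $\hat M$ is singular. Theorem \ref{th:weight} below shows that \ref{cdfcp} then has no such guarantee for any $\beta$.

\section{Lower bounds}\label{sec:lb}

In this section, we examine the weight, the order and the parameters of \ref{cdfwp} in turn.

\subsection{Penalty terms that depend only on the constraint value}

\begin{theorem}\label{th:weight}
Let $J=I_p$, and let $M\succeq0$ be singular with $\St\ne\emptyset$. There are two smooth functions $f_+,f_-$, with globally Lipschitz gradients and coercive on $\St$, that have the following property. For every polynomial map $\B:\Rnp\to\Rnp$ fixing each point of $\St$, and every real-valued function $\varphi$, at least one of
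\[f_\pm(\B(X))+\varphi(X\tp MX)\]
is unbounded below.
\end{theorem}
\begin{proof}
Let $x_*$ be the first column of $X_*$. Define the linear function $l(Y):=x_*\tp My_1$, where $y_1$ is the first column of $Y$. By the Cauchy--Schwarz inequality, $|l|\le1$ on $\St$. Put
\[w(Y):=\sqrt{1+\norm Y^2},\qquad f_\pm:=(2\mp l)\,w .\]
Then $f_\pm\ge w$ on $\St$. Since $\norm{\nabla w}\le1$ and $\norm{\nabla^2w}_2\le1/w$, the Hessians of $f_\pm$ are bounded by $2+3\norm{Mx_*}$.

Choose $K\ne0$ with $MK=0$. The line $X_*+tK$ lies in $\St$, so the polynomial map $X\mapsto\mathrm D\B(X)[K]$ equals $K$ at $X_*$. It is therefore nonzero on a dense set. The polynomial $l\circ\B$ takes the values $\pm1$ at $\pm X_*$, so it is nonconstant, and the open set $\{|l\circ\B|>3\}$ is nonempty. Pick $X$ in both sets.

The polynomial curve $Y(t):=\B(X+tK)$ is nonconstant, so $w(Y(t))\to\infty$ as $t\to\infty$. The polynomial $l(Y(t))$ either is a constant of modulus greater than $3$, or tends to $+\infty$ or $-\infty$. In each case, one choice of sign gives $f_\pm(Y(t))\le-w(Y(t))$ for all large $t$. The penalty term is constant along $X+tK$, which completes the proof.
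\end{proof}

With the operator \eqref{eq:A}, the same failure can occur for a perfectly conditioned $M$.

\begin{example}
Let $M=J=\operatorname{diag}(1,-1)$, and let $f(Y)=2\norm{y_1}^2-\norm{y_2}^2$ for $Y=(y_1,y_2)$. The two columns of a feasible matrix have equal norms, so $f$ is coercive on $\St$. Let $X_t$ have columns $0$ and $(\sinh t,\cosh t)\tp$. Then $X_t\tp MX_t$ is constant, $\A(X_t)=X_t$, and $f(X_t)\to-\infty$. So $f(\A(X))+\varphi(X\tp MX)$ is unbounded below for every real-valued $\varphi$.
\end{example}

\subsection{The order of the penalty}

Consider a penalty $f(\B(z))+Q(z)$ on $\R^m$, where $m$ is arbitrary and $\B,Q$ do not depend on $f$. If $\B$ and $Q$ are polynomial, we define its \emph{order} as $\max\{2\deg\B,\deg Q\}$. This is the largest degree that it takes on quadratic objectives. Both \ref{cdfcp} and \ref{cdfwp} have order six.

\begin{theorem}\label{th:degree}
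Let $(M,J)$ satisfy Assumption \ref{as}(2)--(3), and let $L_g,L_0>0$. Let $\B:\R^m\to\Rnp$ be polynomial and $Q:\R^m\to\R$ be differentiable. Suppose that, for every strongly convex quadratic $f$ satisfying Assumption \ref{as}(1), the function $f\circ\B+Q$ has a global minimizer, and $\B$ maps all its global minimizers to solutions of \ref{ogo}. Then $\deg\B\ge3$. In particular, if $Q$ is polynomial, the order is at least six.
\end{theorem}
\begin{proof}
The quadratic $q(Y):=\inner{J,Y\tp MY}-p$ vanishes on $\St$. Fix $X\in\St$, and let $V:=\nabla q(X)$. Since $q+p$ is homogeneous of degree two, $\inner{V,X}=2p$ and $\nabla q(-X)=-V$.

For small $\tau>0$, the hypothesis applies to both of
\[f_\pm(Y):=\tau\norm{Y-X}^2\pm\tau^2q(Y).\]
For each of them, $X$ is the unique solution of \ref{ogo}, and $f_\pm(X)=0$. Let $z_\pm$ minimize $f_\pm\circ\B+Q$. Then $\B(z_+)=\B(z_-)=X$. Comparing the two points in each problem gives $Q(z_+)\le Q(z_-)\le Q(z_+)$. Hence $z_+$ minimizes both functions, and subtracting their gradients gives $\mathrm D\B(z_+)\tp V=0$.

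Thus $\psi(z):=\inner{V,\B(z)}$ has a critical point with value $2p$. The same argument at $-X\in\St$ gives a critical point of $\psi$ with value $-2p$. The critical points of a polynomial of degree at most two form an affine subspace, on which it is constant. Therefore $\deg\B\ge\deg\psi\ge3$.
\end{proof}

By Theorem \ref{th:main}(4), the pair $(\A,\beta P)$ satisfies the hypothesis, so the bound is attained for every such $(M,J)$. The theorem does not cover penalties that contain $\nabla f$, such as Fletcher's, or that evaluate $f$ at several points.

\subsection{The penalty parameters}

\begin{proposition}\label{pr:par}
Let $J=I_p$.
\begin{enumerate}[(1)]
\item Let $M\succ0$ and $f(Y)=-\frac{L_g}2\norm Y^2$. Then \ref{cdfcp} is unbounded below if $\beta<\frac{3L_g}{4\sigma_{\min}(M)}$, and \ref{cdfwp} is unbounded below if $\beta<L_g/8$.
\item Let $M=R^{-2}I_n$ and $f=0$. If $\rho<pR^2/2$, then $X=0$ is an infeasible strict local minimizer of \ref{cdfwp} for every $\beta>0$.
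\end{enumerate}
\end{proposition}
\begin{proof}
For (1), let $u$ be a unit eigenvector of $M$ for $\sigma:=\sigma_{\min}(M)$. Let $X$ have first column $\sqrt{c/\sigma}\,u$ and all other columns zero. Then $f(\A(X))=-\frac{L_g}{8\sigma}c(3-c)^2$. The penalty terms of \ref{cdfcp} and \ref{cdfwp} are $\frac\beta6c^3+O(c^2)$ and $\frac\beta\sigma c^3+O(c^2)$, respectively. Letting $c\to\infty$ proves both claims.

For (2), expand $P(X)=p\rho+(p-2\rho/R^2)\norm X^2+O(\norm X^4)$.
\end{proof}

\section{Conclusion}\label{sec:con}

For objectives with globally Lipschitz gradient, the global equivalence of \cite{JXL} does not need a positive definite or well-conditioned constraint matrix. With a penalty weighted by $\rho+\norm X^2$, it holds for every feasible constraint $X\tp MX=J$ with $M$ symmetric or skew-symmetric and $J$ orthogonal of the same type. The penalty term must in general depend on more than the constraint value when the operator is polynomial. Six is the least order of a polynomial penalty with one evaluation of $f$.

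We have not optimized the constants in \eqref{eq:par}. The gradient of \ref{cdfwp} involves $M$ only through $MX$ and $X\tp MX$, the two quantities estimated by the stochastic methods of \cite{JXL}. Analyzing those methods on an unbounded feasible region remains to be done.

\end{document}
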